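# Resource Allocation for Executing k Jobs: A Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of buying resources of minimum cost so that at least $k$ out of a given set of jobs can be executed. Jobs and resources are time intervals. A job has an arbitrary demand, and a resource has a capacity and a cost. When resources can be bought in multiple copies, we give a deterministic polynomial time 2-approximation algorithm. No smaller constant is achievable unless P = NP, even with one resource and demands in $\{1,2,3\}$. The algorithm follows from a result that also holds when each resource can be bought only once: for every fixed $\epsilon>0$, we can execute $k$ jobs at no more than the optimal cost if capacities may be exceeded by a factor $1+\epsilon$. With multiple copies, we can instead respect the capacities exactly and execute $(1-\epsilon)k$ jobs at $1+\epsilon$ times the optimal cost.

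## 1 Introduction

A provider bound by a service level agreement must decide both which capacity to buy and which requests to turn down. Chakaravarthy, Kumar, Roy and Sabharwal [5] studied this question for requests that occupy a single timeslot. A request such as a computation or a bandwidth reservation lasts for many timeslots, and it counts only if it is served in all of them. Choosing the requests is then a packing problem and choosing the resources is a covering problem. The profile at which the two meet is not given in the input.

**Problem Definitions:** Time consists of timeslots $1,\dots,T$. The input contains a set $\mathcal J$ of *jobs* and a set $\mathcal R$ of *resources*, together called *items*. Item $i$ has an interval $I_i=[s_i,e_i]$, in which it is *active*, and a positive integer *height* $h_i$ (its demand or capacity). A resource has a cost $c_i\ge0$, and a job has an integer profit $p_i\ge 0$. We may assume that $T$ is at most the input length, by merging consecutive timeslots with the same active items.

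For a multiset $S$, the *load* $L_S(t)$ is the total height of its members active at $t$. Given a target $k$, a solution consists of resources $R$ and a set of jobs $J$ with $p(J)\ge k$ and $L_J\le L_R$ at every timeslot. The goal is to minimize $c(R)$, and $\mathrm{Opt}$ denotes the minimum.

- In **PartialResAll**, $R$ may be a multiset.
- In **(0,1)-PartialResAll**, $R$ must be a set.

The basic case has unit profits, so that $k$ is a number of jobs. For general profits, "polynomial time" means polynomial in the input length and $k$, unless stated otherwise.

**Prior Work:** With one single-slot job per timeslot, PartialResAll becomes the partial MultiResAll problem, for which [5] gives a 16-approximation. Chakaravarthy, Pal, Roy and Sabharwal [6] introduced the version with interval jobs and gave a logarithmic approximation for unit demands and unit profits. As we recall it, Mondal [13] reports the ratio $4+\epsilon$ for their problem; we have not been able to consult that paper.

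If all jobs must be executed, the zero-one problem is unsplittable flow cover. It has a 4-approximation [4, 5] and, for quasi-polynomial heights, a quasi-PTAS [11]. For unit capacities, unit costs and single-slot jobs, approximation schemes are known for the partial [12] and budgeted [1] versions. If the capacities are fixed in advance, choosing the jobs is unsplittable flow on a path (UFP). It has a quasi-PTAS for quasi-polynomial data [3], and a PTAS due to Grandoni, Mömke and Wiese [8].

**Our Results and Techniques:** All results allow arbitrary demands, and $\epsilon>0$ is any constant.

- For both problems, we find in polynomial time a pair $(R,J)$ with $c(R)\le\mathrm{Opt}$, $p(J)\ge k$ and $L_J\le(1+\epsilon)L_R$ (Theorem 3).
- PartialResAll has a 2-approximation, and every smaller constant is NP-hard to achieve (Theorem 4).
- For PartialResAll, we find a pair with $L_J\le L_R$, $c(R)\le(1+\epsilon)\mathrm{Opt}$ and $p(J)\ge(1-\epsilon)k$ (Theorem 5). The theorem allows preinstalled capacity, so it contains the existence of a PTAS for UFP [8] as the case without resources.

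The exponents in the running times are large constants. The lower bound uses demands in $\{1,2,3\}$, and we do not know whether 2 is optimal for unit demands. We do not prove Theorem 5 for the zero-one problem.

We follow the strategy of [5]: show that a good structured solution exists, and find the best one by dynamic programming. Splitting the timeline recursively and summarizing loads by step functions goes back to [3, 11]. The difficulty is that a polynomial time program must forget its old decisions, and the resulting errors accumulate over the recursion.

We control these errors by giving the timeslots artificial lengths. The initial lengths are dual prices of two linear programs that spend a little spare capacity, one on adding jobs and one on removing resources. The gains pay for all the damage done by a randomly shifted dissection in the style of Arora [2]. A fixed point argument then stretches the timeline until, at every timeslot, the items that end nearby have small total height. This bounds the total error from forgetting, whatever the depth of the recursion. The lengths are used only in the analysis.

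Creating slack and organizing the timeline by its magnitude are ideas of Grandoni, Mömke, Wiese and Zhou [9, 10]. Lemmas 1 and 7 adapt the covering arguments of [4, 5]. Passing from capacity augmentation to a factor 2 also appears in [14], for a different problem.

## 2 Approximating the PartialResAll Problem

We work with the zero-one problem unless stated otherwise. Fix a power of two $K\ge8$ and put $\eta=1/K$. Constants hidden in $O(1)$ depend only on $K$. Let $n$ be the number of items rounded up to a power of two, and let $H$ be their total height. The *value* $\mathrm{val}(i)$ of an item is its profit or cost, and its *density* is $\rho_i=\mathrm{val}(i)/h_i$.

**Simple Sets and Functions:** Number the jobs by non-increasing density, followed by the resources by non-decreasing density. A *box* is the set of items for which each of $i,s_i,e_i,h_i$ lies in a prescribed range. Singletons are boxes, as are the jobs (or the resources) with density in a given range. Boxes are closed under intersection.

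A *flat* is a function that equals $z\eta2^a/n$ on one range of timeslots and zero elsewhere. Here $z$ and $a$ are integers with $0\le z\le3n^2$ and $1\le2^a\le2H$.

A set is *$q$-simple* if it is a union of at most $q$ boxes. A function is *$q$-simple* if it is a sum of at most $q$ terms, each a flat or the load of a box.

**Plans:** Let a rational $\alpha\ge1$ and a rational profile $f\ge0$ be given. A *$q$-plan* is a rooted tree with at most $2T$ nodes on any root-to-leaf path. Each node $v$ carries a range $D_v$, two $q$-simple sets $Q_v\subseteq F_v$, and two $q$-simple functions $X_v,Y_v$.

The set $F_v$ contains the items still available, and $Q_v$ contains those picked at $v$. The functions estimate the demand from above and the capacity from below. We require the following.

1. The root has range $[1,T]$. An inner node has at most three children, whose ranges partition its own.
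2. Every job in $Q_v$ lies inside $D_v$. Every child $w$ of $v$ has $F_w\subseteq F_v\setminus Q_v$.
3. If $v$ is the parent of $w$, then on $D_w$ we have $X_w\ge X_v+L_{Q_w\cap\mathcal J}$ and $Y_w\le Y_v+L_{Q_w\cap\mathcal R}$. For the root $w$, the same holds with $X_v=Y_v=0$.
4. Every leaf $v$ has $D_v=\{t\}$ for some $t$, and $X_v(t)\le f(t)+\alpha Y_v(t)$.

The *cost* and *profit* of a plan are the sums of the costs and profits of the sets $Q_v$. A resource may be picked, and paid for, in several branches.

Let $\mathrm{tail}_K(S,t)$ be the total height of the members of $S$ active at $t$, leaving out the $K$ tallest.

**Theorem 1.** *There is a constant $q=q(K)$ with the following property. Let $R$ be a set of resources, $J$ a set of jobs, and $U:[1,T]\to\{1,2,4,\dots\}$. Suppose that for every $t$,*
$$\mathrm{tail}_K(R,t)\le U(t),\qquad \mathrm{tail}_K(J,t)\le U(t),$$
$$L_J(t)+40\eta U(t)\le f(t)+\alpha\big(L_R(t)-40\eta U(t)\big).\tag{1}$$
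*Then there is a $q$-plan of cost at most $c(R)$ and profit at least $p(J)$.*

**Theorem 2.** *For constant $K$ and $q$, we can find in polynomial time a cheapest $q$-plan of profit at least $k$, or report that none exists. The items picked in it form sets $R',J'$ such that $p(J')\ge k$, $L_{J'}\le f+\alpha L_{R'}$, and $c(R')$ is at most the cost of the plan.*

We first derive the main results from these two theorems.

**Theorem 3.** *Fix $0<\epsilon\le1$. Given a feasible instance of PartialResAll or (0,1)-PartialResAll, we can find in polynomial time $(R',J')$ with $c(R')\le\mathrm{Opt}$, $p(J')\ge k$ and $L_{J'}\le(1+\epsilon)L_{R'}$.*

*Proof.* Consider the zero-one problem, with optimal solution $(R,J)$. Take $\eta\le\epsilon/400$, $\alpha=1+\epsilon/2$ and $f\equiv\epsilon/2$. Let $U(t)$ be the least power of two that is at least $\max\{1,L_R(t)\}$. The tail conditions hold. Condition (1) follows from $L_J\le L_R$ and
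$$40\eta(1+\alpha)U\le200\eta(L_R+1)\le(\epsilon/2)(L_R+1).$$
Theorems 1 and 2 give the required cost and profit, with $L_{J'}\le\epsilon/2+(1+\epsilon/2)L_{R'}$. Loads are integers, so $L_{J'}\le(1+\epsilon)L_{R'}$.

In PartialResAll, no resource is needed more than $h(\mathcal J)$ times. Replace resource $i$ by *bundles* of height $2^ah_i$ and cost $2^ac_i$, for $1\le2^a\le h(\mathcal J)$. This gives a zero-one instance of polynomial size with the same optimum. □

**Theorem 4.** *PartialResAll has a polynomial time 2-approximation algorithm. Unless P = NP, no smaller constant is achievable, even with unit profits, one resource and demands in $\{1,2,3\}$.*

*Proof.* For the algorithm, apply Theorem 3 with $\epsilon=1$ and buy everything in $R'$ twice.

For the lower bound, take intervals with heights in $\{1,2,3\}$ and integers $W,k\ge1$. It is NP-hard to decide whether some $k$ of the intervals have load at most $W$ everywhere [7, Theorem 1.1 and the discussion of interval packing after it]. Make the intervals jobs, and add one resource on $[1,T]$ of height $W$ and cost 1. The optimum is 1 for a yes-instance and at least 2 otherwise. □

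The same instances show that deciding feasibility of (0,1)-PartialResAll is NP-hard. So for that problem the augmentation in Theorem 3 cannot be traded for any increase in cost.

### 2.1 Existence of Good Plans

We prove Theorem 1. We may assume $U\le2H$, since capping $U$ at the least power of two that is at least $H$ preserves the hypotheses. We begin with two general lemmas.

**Lemma 1.** *Let $d$ be a profile with $d\le\Delta$, where $\Delta>0$. Let $S$ be an inclusion-minimal set with $L_S\ge d$. Then for every $t$, the values $\min\{h_i,\Delta\}$ of the members of $S$ active at $t$ sum to at most $4\Delta$.*

*Proof.* Scan these members by increasing start-time until their truncated heights total at least $\Delta$. If that never happens, we are done. Otherwise the scanned group totals less than $2\Delta$. Form a second group in the same way by decreasing end-time.

Suppose a member active at $t$ is in neither group. Each of its timeslots is contained in all intervals of one of the groups. That member is therefore redundant, contradicting minimality. □

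**Lemma 2.** *Let $S$ be a set of items inside a range $C$, each of height at most $\Delta$. There are a set $A\subseteq S$ and prices $y:C\to\mathbb R_{\ge0}$ such that $L_A\le5\Delta$, $\mathrm{val}(A)\ge\Delta\,y(C)$, and $\rho_i\le y(I_i)$ for all $i\in S\setminus A$.*

*Proof.* Maximize $\sum_i\mathrm{val}(i)x_i$ over $x\in[0,1]^S$, subject to fractional load at most $\Delta$ at every timeslot. Let $y$ be optimal dual variables of the load constraints. By complementary slackness:

- $x_i<1$ implies $\rho_i\le y(I_i)$;
- $x_i>0$ implies $\rho_i\ge y(I_i)$;
- the support of $x$ has load at least $\Delta$ wherever $y>0$.

Let $A'$ be a minimal subset of the support with load at least $\Delta$ wherever $y>0$. Lemma 1 gives $L_{A'}\le4\Delta$. Also $\mathrm{val}(A')\ge\sum_{i\in A'}h_i\,y(I_i)\ge\Delta\,y(C)$. Take $A=A'\cup\{i:x_i=1\}$. □

**Components:** The range $[1,T]$ is a *component*. The *level* of a component $C$ is $u=\min_{t\in C}U(t)$, and its *floors* are the timeslots attaining this minimum. Its *gaps* are the maximal ranges in $C$ without floors. Each gap is again a component.

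Levels at least double from a component to its gaps. A timeslot adjacent to $C$ from outside has $U(t)<u$.

An item *belongs to* $C$ if it lies inside $C$ and contains a floor of $C$. Each item belongs to exactly one component. Let $J_C$ and $R_C$ be the members of $J$ and $R$ belonging to $C$.

An item of $C$ is *tall* if $h_i>\eta u$, and *short* otherwise. By the tail conditions, at any floor each of $J_C$ and $R_C$ has at most $2K$ active tall items, and its short items have load at most $2u$.

We now fix $C$ and treat it in five phases. A sixth phase joins the components.

**Pricing Phase:** Apply Lemma 2 twice with $\Delta=\eta u$.

- Applied to the short jobs of $C$ outside $J$, it gives $A_J$ and $y_J$. Let $J^*$ consist of $A_J$ and the short jobs of $J_C$.
- Applied to the short resources of $R_C$, it gives $A_R$ and $y_R$. Let $R^*$ consist of the short resources of $R_C$ outside $A_R$.

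Put $g_J=y_J(C)$, $g_R=y_R(C)$ and $S^*=J^*\cup R^*$. We have gained profit at least $\eta ug_J$ and saved cost at least $\eta ug_R$. The load of $S^*$ at a floor is at most $5u$.

For a floor $m$, let $Z_m$ consist of $m$ and the gaps adjacent to it. For an item $i$ of $C$, let $Z(i)$ be the union of the $Z_m$ over the floors $m\in I_i$. This is a range containing $I_i$. Every timeslot lies in at most two sets $Z_m$, so
$$\sum_{i\in S^*:\ t\in Z(i)}h_i\le10u\qquad\text{for all }t\in C.\tag{2}$$

**Stretching Phase:** Put $\gamma=\eta/80$. Given lengths $\mu:C\to\mathbb R_{>0}$, let $\ell_i=\mu(Z(i))$. Write $\langle t,e\rangle$ for the range between $t$ and $e$, both included. Item $i$ is *near* $t$ if $\mu(\langle t,e\rangle)<\gamma\ell_i$ for some $e\in\{s_i,e_i\}$.

**Lemma 3.** *There are lengths $\mu$ with $\mu(C)\le6$, $y_J\le g_J\mu$ and $y_R\le g_R\mu$, such that for every $t\in C$ the items of $S^*$ near $t$ have total height at most $\eta u$.*

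*Proof.* Let $\mu_0=y_J/g_J+y_R/g_R+1/|C|$, reading $0/0$ as 0. Then $\mu_0(C)\le3$. For $\mu$ in $\Omega=\prod_{t\in C}[\mu_0(t),7]$, define
$$a_{i,t}(\mu)=\max_{e\in\{s_i,e_i\}}\big(\gamma\ell_i-\mu(\langle t,e\rangle\setminus\{t\})\big),$$
$$\phi_t(\mu)=\max_{S\subseteq S^*:\ h(S)>\eta u}\ \min_{i\in S}a_{i,t}(\mu).$$
Put $\phi_t=0$ if there is no such $S$. Item $i$ is near $t$ exactly when $\mu(t)<a_{i,t}(\mu)$.

The map that replaces each $\mu(t)$ by $\min\{7,\max\{\mu_0(t),\phi_t(\mu)\}\}$ is continuous from $\Omega$ to itself. By Brouwer's theorem it has a fixed point $\mu$.

Let $E=\{t:\mu(t)>\mu_0(t)\}$. For $t\in E$ we have $\mu(t)\le\phi_t(\mu)$. So items of total height more than $\eta u$ have an endpoint $e$ with $\mu(\langle t,e\rangle)\le\gamma\ell_i$. For a fixed item $i$, the timeslots $t$ with this property have total length at most $4\gamma\ell_i$, namely $\gamma\ell_i$ on each side of each endpoint. Double counting and (2) give
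$$\eta u\,\mu(E)\le4\gamma\sum_{i\in S^*}h_i\ell_i\le40\gamma u\,\mu(C)=\eta u\,\mu(C)/2.$$
Hence $\mu(C)\le3+\mu(C)/2$, that is, $\mu(C)\le6$.

The cap 7 is therefore never attained, and $\mu(t)\ge\phi_t(\mu)$ for all $t$. If the items near $t$ had total height above $\eta u$, they would give $\phi_t(\mu)>\mu(t)$. The bounds on $y_J$ and $y_R$ follow from $\mu\ge\mu_0$. □

Fix this $\mu$. Lemma 2 now yields:
$$\text{every short job }j\text{ of }C\text{ with }\rho_j>g_J\ell_j\text{ is in }J^*;\tag{3}$$
$$\text{every }i\in R^*\text{ has }\rho_i\le g_R\ell_i.\tag{4}$$

**Dissection Phase:** Put $\delta=\eta/720$ and $\beta=\gamma\delta/8$. Lay out the timeslots of $C$ on the real line as consecutive half-open segments of lengths $\mu(t)$. For an offset $\theta\in[0,8)$ and $M\in\{8,4,2,1,\frac12,\dots\}$, the *$M$-grid* is $\theta+M\mathbb Z$. The *rank* of a floor $m$ is the largest $M$ such that $Z_m$ contains a point of the $M$-grid.

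For $i\in S^*$, let $\nu_i$ count the floors in $I_i$ whose rank $M$ satisfies $\rho_i\le\delta gM$. Here $g=g_J$ for jobs and $g=g_R$ for resources.

**Lemma 4.** *Some offset satisfies $\sum_{j\in J^*}p_j\nu_j\le\eta ug_J/2$ and $\sum_{i\in R^*}c_i\nu_i\le\eta ug_R/2$.*

*Proof.* Choose $\theta$ uniformly. In expectation, $Z(i)$ contains $\ell_i/M$ points of the $M$-grid, and each point lies in at most two sets $Z_m$. So for every $x>0$, the expected number of floors in $I_i$ of rank at least $x$ is at most $2\ell_i/x$.

Taking $x=\rho_i/(\delta g)$ gives $\mathbb E[\mathrm{val}(i)\nu_i]\le2\delta gh_i\ell_i$. This also holds if $\mathrm{val}(i)=0$ or $g=0$, because the left side is then zero. By (2), $\sum_{i\in S^*}h_i\ell_i\le60u$, so each sum in the lemma has expectation at most $120\delta gu$. By Markov's inequality, with positive probability both are at most $360\delta gu=\eta ug/2$. □

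Fix such an offset. We build a tree for $C$ from *split nodes* and *end nodes*. The root is a split node with range $C$.

A split node $v$ chooses a floor $m_v\in D_v$ of largest rank, and we denote this rank by $M_v$. One child of $v$ is an end node with range $\{m_v\}$. Each nonempty side of $m_v$ in $D_v$ gives another child. This child is a split node if its range contains a floor. Otherwise its range is a gap, and it is an end node.

For a split node $v$, the range $D_v$ is the union of the $Z_m$ over its floors. So either $M_v=8$, or $D_v$ contains no point of the $2M_v$-grid. In both cases
$$\mu(D_v)\le2M_v,\tag{5}$$
and $D_v$ contains at most one point of the $M_v$-grid. Thus ranks are non-increasing down any path, and no rank occurs three times on it.

A proper ancestor $v$ of $w$ is a *left* or *right* ancestor if $m_v$ lies to the left or right of $D_w$, respectively. Fix an even constant $r\ge2$ with $2^{2-r/2}\le\beta$. A left ancestor $v$ is *stale at $w$* if $w$ has at least $r$ left ancestors strictly below $v$. The definition for right ancestors is symmetric. A node stale at $w$ is stale at all descendants of $w$. At most $2r+1$ proper ancestors of $w$ are not stale.

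**Lemma 5.** *If $v$ is stale at $w$, then $\mu(D_w)\le\beta M_v$. Moreover, $\mu(D_w)\le\beta\ell_i$ for every item $i$ of $C$ that contains $m_v$ and meets $D_w$.*

*Proof.* Let $v_1,\dots,v_r$ be the next ancestors of $w$ below $v$ on the same side. By (5),
$$\mu(D_w)\le2M_{v_r}\le2^{2-r/2}M_{v_2}\le\beta M_{v_2}\le\beta M_v.$$
The item $i$ contains $m_v$, $m_{v_1}$ and $m_{v_2}$. Each of their three sets $Z_m$ contains a point of the $M_{v_2}$-grid, and no point lies in all three. So $Z(i)$ contains two such points, and $\ell_i\ge M_{v_2}$. □

**Selection Phase:** At every node $v$, greedily partition $D_v$ into $O(1)$ ranges called *cells*. Each cell is a single timeslot or has length at most $\beta\mu(D_v)$. Refine the partition so that the first and last timeslots of $D_v$, and $m_v$ if defined, are cells by themselves.

*Jobs.* For a split node $v$, let $\mathcal J_v$ be the box of all short input jobs $j$ of $C$ with $m_v\in I_j\subseteq D_v$. These boxes partition the short jobs of $C$.

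Call $j\in\mathcal J_v$ *narrow* if both $Z(j)\cap[1,m_v]$ and $Z(j)\cap[m_v,T]$ have length at most $\delta M_v/2$. Otherwise call it *wide*. Narrowness is a threshold condition on $s_j$ together with one on $e_j$. We also cut the cells at these two thresholds.

Let $N_v$ be the box of narrow jobs with $\rho_j>\delta g_JM_v$. Narrow jobs have $\ell_j\le\delta M_v$, so (3) gives $N_v\subseteq J^*$. For cells $B,B'$, the wide jobs of $\mathcal J_v$ that start in $B$ and end in $B'$ form a *job class* of $v$. It is a box.

*Resources.* A short input resource $i$ of $C$ is *open* at $v$ if it meets $D_v$ and satisfies $\rho_i\le\delta g_RM_a$ for every proper ancestor $a$ of $v$ with $m_a\in I_i$. An open resource is *due* at $v$ if $v$ is an end node, or if $m_v\in I_i$ and $\rho_i>\delta g_RM_v$.

A resource due at $v$ is not open below $v$. For each $t\in I_i$, resource $i$ is due at exactly one node whose range contains $t$. For cells $B,B'$, the due resources for which $I_i\cap D_v$ starts in $B$ and ends in $B'$ form a *resource class* of $v$.

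Since ranks are non-increasing, openness needs to be tested only at the lowest left ancestor, the lowest right ancestor and the parent. Also, a resource that is due at $v$, or is open and not inside $D_v$, contains one of at most three fixed floors. These are the floors adjacent to $D_v$, and either $m_v$ or the floor that constitutes $D_v$. For a resource containing a floor of $C$, being a short resource of $C$ just means $I_i\subseteq C$ and $h_i\le\eta u$. So each resource class is $O(1)$-simple, and so is the set of open resources not inside $D_v$.

*Replacement.* For a class $G$ of either kind, put $G^*=G\cap S^*$ and $W=h(G^*)$. We ignore classes with $W=0$.

Let $G_0=\{i\in G:h_i\le\eta W\}$, ordered by item number, and let $W_0=h(G^*\cap G_0)$. The set $Q(G)$ consists of the fewer than $K$ items of $G^*\setminus G_0$ together with a prefix of $G_0$. For jobs, take the shortest prefix of height at least $W_0$. For resources, take the longest prefix of height at most $W_0$.

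The set $Q(G)$ is $O(1)$-simple. The ordering by density gives
$$\begin{aligned}p(Q(G))&\ge p(G^*),& h(Q(G))&\le(1+\eta)W&&\text{for jobs},\\ c(Q(G))&\le c(G^*),& h(Q(G))&\ge(1-\eta)W&&\text{for resources}.\end{aligned}\tag{6}$$

Let $Q_v$ be the union of the $Q(G)$ over the classes of $v$. At a split node, also include $N_v$ and the at most $4K$ tall items of $J_C\cup R_C$ with $m_v\in I_i\subseteq D_v$.

Let $F_v$ consist of the resources open at $v$ and all input items inside $D_v$. If $v$ is an end node whose range is a floor, take only the open resources. Both $Q_v$ and $F_v$ are $O(1)$-simple, and $Q_v\subseteq F_v$. Condition 2 holds within this tree, because every item picked at a split node $v$ contains $m_v$ and is not open at a child.

*Profit and cost.* A narrow job of $J^*$ that is not picked has $\nu_j\ge1$. By (6) and Lemma 4, the profit picked in this tree is at least
$$p(J_C)+\eta ug_J-\sum_{j\in J^*}p_j\nu_j\ge p(J_C).\tag{7}$$

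The nodes where $i\in R^*$ is open form a subtree, and $i$ is due only at its leaves. If this subtree branches at $v$, then $m_v$ is counted by $\nu_i$. There are at most three branches at $v$, so $i$ is due at most $1+2\nu_i$ times. The cost paid in this tree is thus at most
$$c(R_C)-\eta ug_R+2\sum_{i\in R^*}c_i\nu_i\le c(R_C).\tag{8}$$

**Estimation Phase:** Put $\xi=\eta u/n$. For a node $w$ we define functions $X^C_w$ for jobs and $Y^C_w$ for resources on $D_w$. Every node $v$ on the path from the root of this tree to $w$, including $w$, contributes the following terms.

- Each tall item of $Q_v$, and the box $N_v$, contributes its exact load.
- A job class with cells $B,B'$ contributes a flat on $[\min B,\max B']$. Its height is $(1+\eta)W$, rounded up to a multiple of $\xi$.
- A resource class with cells $B,B'$ contributes a flat on $[\max B,\min B']$. Its height is $(1-\eta)W$, rounded down to a multiple of $\xi$.

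The range of each flat contains $m_v$ if $v$ is a split node. If $v$ is an end node, it contains the first or last timeslot of $D_v$.

If $v$ is stale at $w$, we simplify its terms. Let $E$ be the range of the first node on the path at which $v$ is stale. Replace each job flat by its maximum over $E$, and each resource flat by its minimum over $E$. Replace $L_{N_v}$ by the total height of the jobs of $N_v$ meeting $E$, rounded up to a multiple of $\xi$.

By (6), the terms of $v$ bound the loads of $Q_v$ in the required directions. On $E$, simplification only raises job terms and lowers resource terms. So condition 3 holds for these functions within the tree.

The functions are also $O(1)$-simple on $D_w$. The simplified terms are constants arising from disjoint sets of short items, so they merge into one flat of height at most $3n^2\xi$. The nodes that are not stale contribute $O(1)$ terms. A tall item picked above $w$ and meeting $D_w$ contains a floor adjacent to $D_w$ or constituting it, so there are $O(1)$ such items.

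**Lemma 6.** *For every end node $w$ and $t\in D_w$,*
$$X^C_w(t)\le L_{J_C}(t)+18\eta u,\qquad L_{R_C}(t)-18\eta u\le Y^C_w(t)\le L_{R_C}(t).$$

*Proof.* Consider a node $v$ on the path to $w$, a class $G$ of $v$ with cells $B,B'$, and an item $i\in G^*$.

If $v$ is a split node, then $\ell_i>\delta M_v/2$. For jobs this holds because $i$ is wide. For resources it follows from (4), because $i$ is due. If $v$ is an end node, then $D_v\subseteq Z(i)$. In either case, using (5), every cell of $v$ with more than one timeslot has length at most $\gamma\ell_i/2$.

If $v$ is stale at $w$, let $E$ be the range used above. Lemma 5 then gives $\mu(E)\le\gamma\ell_i/4$. Otherwise let $E=\{t\}$. Call a job class *counted* if $E$ meets the range of its flat. Call a resource class *counted* if $E$ is contained in the range of its flat. Counted classes contribute their rounded height at $t$, and the others contribute zero. We show that every miscounted item is near $t$.

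*(a) $G$ is a counted job class and $i$ is not active at $t$.* By symmetry, assume $t>e_i$. The range $E$ contains $t$ and a timeslot at most $\max B'$, so $[e_i,t]\subseteq B'\cup E$.

- If $v$ is not stale, then $[e_i,t]\subseteq B'$, and $B'$ is not a singleton.
- If $v$ is stale and $B'$ is a singleton, then $[e_i,t]\subseteq E$.
- In the remaining case, both length bounds apply.

In all cases $\mu([e_i,t])\le3\gamma\ell_i/4$.

*(b) $G$ is an uncounted resource class and $i$ is active at $t$.* By symmetry, assume $E$ contains a timeslot before $\max B$. Then $B$ is not the first cell of $D_v$. Hence $s_i\in B$ and $[s_i,t]\subseteq B\cup E$. The same three cases, with $B$ in place of $B'$, give $\mu([s_i,t])\le3\gamma\ell_i/4$.

*(c) $v$ is stale, and $j\in N_v$ meets $E$ but is not active at $t$.* Then $j$ has an endpoint in $E$. Lemma 5 gives $\mu(E)\le\beta\ell_j<\gamma\ell_j$.

The sets $G^*$ and $N_v$ along the path are disjoint subsets of $S^*$. So rounding changes each function by at most $n\xi=\eta u$. By Lemma 3, the miscounted items have total height at most $\eta u$. The short jobs therefore contribute at most
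$$(1+\eta)\big(L_{J^*}(t)+\eta u\big)+\eta u.$$
Every member of $R^*$ active at $t$ lies in a class on the path. So the short resources contribute at least
$$(1-\eta)\big(L_{R^*}(t)-\eta u\big)-\eta u.$$
They contribute at most $L_{R^*}(t)$, because all members of a counted resource class are active at $t$. Tall items are counted exactly. The lemma follows from $L_{A_J},L_{A_R}\le5\eta u$ and $L_{S^*}\le10u$. □

**Joining Phase:** For each end node whose range is a gap $C'$, attach the root of the tree of $C'$ as its only child. Condition 2 holds on the new edge, since the items available at that root lie inside $C'$ and those picked at the end node do not. A root-to-leaf path has at most $T$ split nodes, and no more end nodes than split nodes.

For a node $w$ in the tree of $C$, we set
$$X_w=\bar X_C+X^C_w,\qquad Y_w=\bar Y_C+Y^C_w.$$
The *inherited* functions $\bar X_C,\bar Y_C$ are zero for $C=[1,T]$, and we define the others from the top down.

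Call an item of $J\cup R$ *old* for $C$ if it meets $C$ and belongs to a strictly larger component. We maintain two invariants.

(i) Each inherited function consists of the exact loads of the old jobs (respectively, resources) of height above $u$, plus $O(1)$ flats on prefixes or suffixes of $C$.

(ii) At an end node $w$ of $C$, consider the members of $J$ and $R$ belonging to $C$ or to a component containing it. On $D_w$, the function $X_w$ exceeds their job load by at most $40\eta u$. The function $Y_w$ is at most their resource load, and falls short of it by at most $40\eta u$.

For $C=[1,T]$ these follow from Lemma 6. Now let $w$ be an end node of $C$ whose range is a gap $C'$ of level $u'\ge2u$.

Every old item for $C'$ contains a timeslot adjacent to $C'$, where $U<u'$. By the tail condition, at most $2K$ old jobs have height above $u'$, and the other old jobs have total height at most $2(K+1)u'$. An old job of height above $u'$ is represented exactly in $X_w$, either as a tall item of $C$ or by (i). Keep those terms.

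Every remaining term of $X_w$, restricted to $C'$, is a nonnegative combination of indicators of prefixes and suffixes of $C'$. So the remainder is the sum of a non-increasing and a non-decreasing function, both nonnegative. By (ii), each is at most $2(K+1)u'+40\eta u=O(u')$. Round both up to multiples of $\eta u'$. Each becomes a sum of $O(1)$ flats of height $\eta u'$. Together with the kept terms, they define $\bar X_{C'}$. Define $\bar Y_{C'}$ in the same way, rounding down.

These functions are $O(1)$-simple and satisfy (i), and condition 3 holds on the new edge. By Lemma 6, the error at an end node of $C'$ is at most
$$40\eta u+2\eta u'+18\eta u'\le40\eta u'.$$
The upper bound on $Y$ is preserved as well, so (ii) holds for $C'$.

A leaf of the joined tree has range $\{t\}$, where $t$ is a floor of a component of level $U(t)$. Every item active at $t$ belongs to that component or to one containing it. So (ii) and (1) imply condition 4. Summing (7) and (8) over all components gives profit at least $p(J)$ and cost at most $c(R)$. This proves Theorem 1. □

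### 2.2 Computing Optimal Plans

We prove Theorem 2. There are $O(n^8)$ boxes and polynomially many flats. For constant $q$, there are therefore polynomially many labels $\lambda=(D,F,Q,X,Y)$. We keep those in which $Q\subseteq F$ and the jobs of $Q$ lie inside $D$.

For $0\le\kappa\le k$ and $1\le d\le2T$, let $\mathrm{DP}(\lambda,\kappa,d)$ be the least cost of a subtree with root label $\lambda$, profit at least $\kappa$, and at most $d$ nodes on any root-to-leaf path. The subtree must satisfy the conditions on children and leaves.

If $\lambda$ satisfies condition 4 and $p(Q\cap\mathcal J)\ge\kappa$, the entry is $c(Q\cap\mathcal R)$. Otherwise it is infinite for $d=1$, and for $d>1$,
$$\mathrm{DP}(\lambda,\kappa,d)=c(Q\cap\mathcal R)+\min\sum_a\mathrm{DP}(\lambda_a,\kappa_a,d-1).$$
The minimum is over lists of one to three labels $\lambda_a$ that satisfy conditions 1–3 as children of $\lambda$, and over integers $\kappa_a\in[0,k]$ with $p(Q\cap\mathcal J)+\sum_a\kappa_a\ge\kappa$. There are polynomially many choices, and each is checked in polynomial time. The cheapest plan is found by minimizing $\mathrm{DP}(\lambda,k,2T)$ over the labels allowed at the root.

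Let $J'$ and $R'$ be the sets of jobs and resources picked in this plan. Clearly $c(R')$ is at most its cost. The nodes whose ranges contain a given job lie on one path, and condition 2 makes the sets $Q_v$ along a path disjoint. So no job is picked twice, and $p(J')\ge k$.

Finally, let $v$ be the leaf with range $\{t\}$. Every job of $J'$ active at $t$ is picked on the path to $v$, and no resource is picked twice on that path. Conditions 3 and 4 give
$$L_{J'}(t)\le X_v(t)\le f(t)+\alpha Y_v(t)\le f(t)+\alpha L_{R'}(t).\qquad\square$$

## 3 Approximation Scheme with Exact Capacities

The spare capacity required by Theorem 1 is proportional only to the tails of the solution. We now create it by dropping a few jobs and duplicating a few resources. The next lemma is a variant of the slack constructions in [9, 10], proved by the local ratio method of [4].

**Lemma 7.** *For every set $S$ of items with nonnegative values and every integer $r\ge1$, there is $A\subseteq S$ with $\mathrm{val}(A)\le(4/r)\,\mathrm{val}(S)$ and $L_A(t)\ge\mathrm{tail}_r(S,t)/r$ for all $t$.*

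*Proof.* We show by induction on $|S|$ that any profile $d$ with $r\,d(t)\le\mathrm{tail}_r(S,t)$ for all $t$ can be covered within this value bound. If $d\le0$, take $A=\emptyset$.

Otherwise let $d$ attain its maximum $\Delta>0$ at $t^*$. Put $\omega_i=\min\{h_i,\Delta\}$ for items active at $t^*$, and $\omega_i=0$ for the rest. Either $r$ active items have height at least $\Delta$, or all items of the tail have height below $\Delta$. In both cases $\omega(S)\ge r\Delta$.

Take the largest $\lambda$ for which $\mathrm{val}'=\mathrm{val}-\lambda\omega$ is nonnegative, and an item $i$ with $\mathrm{val}'(i)=0$. Removing $i$ lowers the tail by at most $L_{\{i\}}$. So the induction hypothesis applies to $S\setminus\{i\}$, the values $\mathrm{val}'$ and the profile $d-L_{\{i\}}$.

Add $i$ to the resulting set and prune it to a minimal cover $A$ of $d$. Then $\mathrm{val}'(A)\le(4/r)\,\mathrm{val}'(S)$. Lemma 1 gives $\omega(A)\le4\Delta\le(4/r)\,\omega(S)$. Since $\mathrm{val}=\mathrm{val}'+\lambda\omega$, the claim follows. □

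In the next theorem the input may include a preinstalled integer capacity $b(t)\ge0$. Feasibility then means $L_J\le b+L_R$.

**Theorem 5.** *Fix $0<\epsilon<1$. Given a feasible instance of PartialResAll with preinstalled capacity $b$, we can find $(R',J')$ with $L_{J'}\le b+L_{R'}$, $c(R')\le(1+\epsilon)\mathrm{Opt}$ and $p(J')\ge(1-\epsilon)k$. The running time is polynomial in the input length, even when the profits and $k$ are written in binary.*

*Proof.* First allow time polynomial in $k$. Form the bundles of Theorem 3, and give each bundle an identical twin. Let $(R,J)$ be an optimal solution that uses no twins.

Put $r=\lceil4/\epsilon\rceil$ and apply Lemma 7 to $J$ and to $R$. Delete the resulting jobs from $J$ to obtain $J_1$. Add the twins of the resulting resources to $R$ to obtain $R_1$. Then $p(J_1)\ge\lceil(1-\epsilon)k\rceil$ and $c(R_1)\le(1+\epsilon)\mathrm{Opt}$. With $\tau(t)=\mathrm{tail}_r(J,t)+\mathrm{tail}_r(R,t)$, we have
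$$L_{J_1}+\tau/r\le b+L_{R_1}.$$

Choose $K\ge320r$. Since $K\ge2r$, both $\mathrm{tail}_K(J_1,t)$ and $\mathrm{tail}_K(R_1,t)$ are at most $2\tau(t)$. Let $U(t)$ be the least power of two that is at least $\max\{1,2\tau(t)\}$. Then
$$80\eta U\le80\eta(4\tau+1)\le\tau/r+1/2.$$
So (1) holds for $(R_1,J_1)$ with $\alpha=1$ and $f=b+1/2$. Theorems 1 and 2, with target $\lceil(1-\epsilon)k\rceil$, give the required cost and profit together with $L_{J'}\le b+1/2+L_{R'}$. By integrality, the term $1/2$ can be dropped.

For binary profits, assume $k\ge1$. Put $\sigma=\epsilon k/(2|\mathcal J|)$ and replace each $p_j$ by $\lfloor p_j/\sigma\rfloor$. The optimal job set has new profit at least $k'=\lceil(1-\epsilon/2)k/\sigma\rceil$, which is $O(|\mathcal J|/\epsilon)$. Run the algorithm above with target $k'$ and accuracy $\epsilon/2$. The true profit of its output is at least $(1-\epsilon/2)^2k\ge(1-\epsilon)k$. □

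When there are no resources, trying geometrically increasing targets and keeping the best output gives a PTAS for UFP.

Neither loss in Theorem 5 can be removed unless P = NP. Keeping the full profit would contradict Theorem 4. Keeping the optimal cost would, with one job and one timeslot, solve the unbounded minimum knapsack problem exactly.
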